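# Confidence-to-Regret: The Optimality of Sequential Likelihood Mixing under Adaptive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential likelihood mixing turns an online predictor with small regret into a small confidence sequence. We prove the converse. Consider a generalized linear model with an arbitrary compact parameter set and a convex, symmetric set of covariates. The smallest squared in-sample diameter that any confidence procedure can guarantee after $T$ adaptive rounds equals the minimax expected log-loss regret. This holds up to constant factors and an additive $\log T$ if the outcomes are binary or the regret is at most $\sqrt T$, and up to a factor $\log T$ otherwise. For binary outcomes, the equivalence extends to every nonlinear class with one additional linear covariate. As consequences, we determine the optimal rates for sparse and for monotone signals. For monotone signals, adaptivity can raise the rate of every procedure from $T^{1/3}$ to nearly $T$.

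## 1 Introduction

Bandit algorithms, active learning and adaptive sensing choose each covariate after seeing earlier outcomes. A confidence set for such data should be valid whichever rule produced the covariates. The known general constructions obtain this guarantee from an online predictor. Kirschner, Krause, Meziu and Mutný (2025) organized them into one framework, *sequential likelihood mixing*, in which the size of the set is governed by the regret of a sequence of mixing distributions.

It is not obvious that this price has to be paid. A predictor commits before each outcome, whereas a statistician sees all the data. For fixed designs, hindsight helps. It removes the $\log T$ terms in parametric models, and it allows estimation in classes that cannot be predicted online at all. A procedure that avoids likelihood ratios might keep these advantages under adaptive designs. We show that, for a broad family of models, none does:

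> *In a linear model with a convex, symmetric design set, estimating in hindsight from adaptive data is as hard as predicting online, whatever the parameter set.*

The proofs hide an online prediction problem inside the experiment. In our first construction, the design perturbs each covariate until the Bayesian forecast of the outcome agrees with the forecast of one fixed parameter. A valid confidence set must then retain both that parameter and the truth. Their distance is the cumulative error of an online predictor. For large regret and non-binary outcomes, matching the mean of the forecast is not enough. Our second construction runs two posteriors side by side and matches their entire predictive distributions.

**Related Work.** Conversions from regret to confidence are developed by Abbasi-Yadkori et al. (2012), Kirschner et al. (2025) and Clerico et al. (2025). The closest lower bounds concern Euclidean and Hilbert models. Khamaru et al. (2021) bound the minimax error for a linear functional. Lattimore (2023) shows in continuous time that the ellipsoids of Abbasi-Yadkori et al. (2011) cannot be improved in general. Hu and Simchi-Levi (2026) prove a discrete-time version for intervals centered at the ridge estimator with a particular kernel. These works steer one coordinate of the covariate adaptively, and we build on that idea. Rakhlin and Sridharan (2017) and Chen et al. (2026) relate regret to the size of specific martingale statistics, which leaves other procedures unconstrained. Foster et al. (2024) convert offline estimation oracles into online ones, with bounds that depend on the size of the class.

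Our first construction is also related to Horstein's (1963) feedback code and to minimax arguments on testing forecasters (Sandroni, 2003; Pomatto, 2021). The covers we use are variants of sequential and fractional covers (Ben-David et al., 2009; Rakhlin et al., 2015; Block et al., 2021). Their link to expected regret follows the approach of Yang and Barron (1999).

**Contributions.** Theorem 1 is, to our knowledge, the first converse to the regret-to-confidence conversion that applies to all procedures and all parameter sets. Theorem 4 extends it to nonlinear models. Section 3 derives rates and shows that the convexity assumption cannot be dropped. Appendix A treats a statistician who knows the sampling rule.

## 2 From Confidence to Regret

**Setting.** Let $\Theta$ and $\mathcal X$ be compact metric spaces, and let $(\theta,x)\mapsto f_\theta(x)\in[-1,1]$ be continuous. Outcomes lie in a standard Borel space and have density $p_\theta(y|x)=q_{f_\theta(x)}(y)$, where $(q_u)_{u\in[-1,1]}$ is a jointly measurable family of positive densities. We call the model *linear* if $\Theta,\mathcal X\subset\mathbb R^d$, $f_\theta(x)=\langle\theta,x\rangle$, and $\mathcal X$ is convex with $\mathcal X=-\mathcal X$. Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

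**Assumption 1 (Regular Likelihood).** There is $\kappa\ge2$ such that for all $u,v\in[-1,1]$ and every distribution $\rho$ on $[-1,1]$ with mean $\bar u$,
$$
(u-v)^2\le\kappa H^2(q_u,q_v),\qquad \log\int\frac{q_u^2}{q_v}\le\kappa(u-v)^2,\qquad \mathrm{KL}\Big(\int q_u\,d\rho\,\Big\|\,q_{\bar u}\Big)\le\kappa\operatorname{Var}(\rho)^2 .
$$

The assumption is in force throughout. It holds for Gaussian, logistic and Poisson regression, where the last inequality follows from $\mathrm{KL}\le\chi^2$ and a Taylor expansion of $u\mapsto q_u/q_{\bar u}$ in $L^2(q_{\bar u})$. By monotonicity of Rényi divergences, $\kappa(u-v)^2$ also bounds $\mathrm{KL}(q_u\|q_v)$ and $-2\log\int\sqrt{q_uq_v}$.

Fix $T\ge4$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the family $(q_u)$. Given covariates $x_{1:T}$, we identify $f_\theta$ with the vector $(f_\theta(x_t))_{t\le T}$ and write $\|\cdot\|$ for the Euclidean norm.

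**Confidence Sequences.** A *design* is any randomized rule that chooses $x_t$ from past data and its own internal state. A *procedure* maps the data up to time $t$ to a set $C_t\subset\Theta$, in such a way that the events below are measurable. It is not told the design. It is *$(\delta,D)$-accurate* if for every $\theta$ and every design,
$$
\mathbb P_\theta\Big[\theta\in C_t\text{ for all }t\le T,\ \text{ and }\sup_{\nu,\nu'\in C_T}\|f_\nu-f_{\nu'}\|^2\le D\Big]\ge1-\delta .
$$
Let $D_T(\delta)$ be the infimum of the achievable $D$. This notion of size is the one used in the analysis of optimistic algorithms (Russo and Van Roy, 2013).

**Regret.** A *mixing rule* chooses a distribution $\mu_t$ on $\Theta$ from $(x_{1:t},y_{1:t-1})$ and predicts $m_t=\int p_\nu(\cdot|x_t)\,d\mu_t(\nu)$. Define
$$
\Lambda_t(\theta)=\sum_{s\le t}\log\frac{p_\theta(y_s|x_s)}{m_s(y_s)},\qquad R_T=\inf_{\text{rules}}\ \sup_{\theta,\ x_{1:T}}\mathbb E_\theta[\Lambda_T(\theta)] .
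$$
The supremum is over deterministic covariate sequences. Note that $R_T\le4\kappa T$.

**Theorem 1 (Confidence-to-Regret).** *Let $\delta\le1/4$. Every model satisfies*
$$
D_T(\delta)\lesssim R_T+\log(1/\delta),
$$
*and this bound is attained by a set built from sequential mixing. Conversely, every linear model satisfies the following.*

*(a) If the outcomes are binary, then $R_T\le\frac12\log T+O(D_T(\delta)+1)$.*

*(b) For every likelihood, $\min\{R_T,\sqrt T\}\lesssim D_T(\delta)+\log T$.*

*(c) For every likelihood, $R_T\lesssim(D_T(\delta)+1)\log T$.*

The lower bounds use only $C_T$. They therefore apply to any point estimator, by taking a ball around it. In their proofs we fix a $(1/4,D)$-accurate procedure.

### 2.1 Blind Forecasters and the Upper Bound

A *blind forecaster* outputs real numbers $g_t=g_t(\omega,x_{1:t})$, where $\omega$ is a random seed. It never sees the outcomes. It is *proper* if $g_t=f_{\hat\theta_t}(x_t)$ for some $\hat\theta_t(\omega,x_{1:t})\in\Theta$.

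A proper blind forecaster defines a mixing rule: take $\mu_t$ to be the law of $\hat\theta_t$ under the posterior of $\omega$. By Bayes' rule,
$$
e^{-\Lambda_T(\theta)}=\mathbb E_\omega[Z],\qquad Z=\prod_{t\le T}\frac{q_{g_t}(y_t)}{p_\theta(y_t|x_t)} .\tag{1}
$$

**Lemma 2 (Blind Forecasters).**

*(i) Suppose that for all finite $\Theta_0\subset\Theta$ and $\mathcal X_0\subset\mathcal X$, some blind forecaster has $\mathbb P_\omega[\|g-f_\theta\|\le r]\ge p$ for all $\theta\in\Theta_0$ and $x_{1:T}\in\mathcal X_0^T$. Then $R_T\le4\kappa(r+1)^2+\log(1/p)$.*

*(ii) Some proper blind forecaster has $\mathbb E_\omega e^{-\|g-f_\theta\|^2}\ge e^{-K}$ for all $\theta$ and $x_{1:T}$, where $K=(4\kappa+1)(R_T+1)$.*

*Proof.* (i) By uniform continuity, choose $\Theta_0$ and $\mathcal X_0$ so that rounding to them changes $f$ by at most $T^{-1/2}$. Run the forecaster on the rounded covariates, and replace $g_t$ by a nearest value $f_\nu(x_t)$, selected measurably. The result is proper. For each $\theta$ and $x_{1:T}$, the event $E=\{\|g-f_\theta\|\le2(r+1)\}$ has probability at least $p$. By (1) and Jensen's inequality,
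$$
\Lambda_T(\theta)\le\log(1/p)-\mathbb E_\omega[\log Z\mid E].
$$
Take expectations over the outcomes and use the bound on the KL divergence.

(ii) Take a mixing rule with expected regret at most $R_T+1$ and feed it its own samples $y_t\sim m_t$. Let $\hat\theta_t$ minimize $H(p_\nu(\cdot|x_t),m_t)$ over $\nu$. The triangle inequality gives
$$
(g_t-f_\theta(x_t))^2\le4\kappa H^2(p_\theta(\cdot|x_t),m_t)\le4\kappa\,\mathrm{KL}(p_\theta(\cdot|x_t)\|m_t).
$$
Let $Q$ be the law of the samples and $P$ the law of the outcomes under $\theta$. Then $\mathrm{KL}(P\|Q)$ is the expected regret. The Donsker–Varadhan inequality yields
$$
-\log\mathbb E_Qe^{-\|g-f_\theta\|^2}\le\mathbb E_P\|g-f_\theta\|^2+\mathrm{KL}(P\|Q)\le K.\qquad∎
$$

The upper bound in Theorem 1 is attained by the tempered Hellinger set of Kirschner et al. (2025), with the regret replaced by a high-probability bound. See also Zhang (2006).

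**Theorem 3 (Regret-to-Confidence).** *Use the mixing rule defined by the forecaster in Lemma 2(ii), and let $\beta=\kappa K+3\log(2/\delta)$. Then*
$$
C_t=\Big\{\theta\in\Theta:\sum_{s\le t}H^2\big(p_\theta(\cdot|x_s),m_s\big)\le\beta\Big\}
$$
*is $(\delta,4\kappa\beta)$-accurate.*

*Proof.* Fix the true $\theta$ and any design. For fixed $\omega$, the forecasts are predictable. Assumption 1 therefore shows that $U=\mathbb E_\omega[Z^{-1}e^{-\kappa\|g-f_\theta\|^2}]$ has mean at most one. By Jensen's inequality, Cauchy–Schwarz and (1),
$$
e^{-\kappa K}\le\big(\mathbb E_\omega e^{-\kappa\|g-f_\theta\|^2/2}\big)^2\le Ue^{-\Lambda_T(\theta)} .
$$
Hence $\Lambda_T(\theta)\le\kappa K+\log(2/\delta)$ with probability at least $1-\delta/2$.

Since $\int\sqrt{pm}\le e^{-H^2(p,m)/2}$, the process
$$
\exp\Big(\tfrac12\sum_{s\le t}H^2(p_\theta(\cdot|x_s),m_s)-\tfrac12\Lambda_t(\theta)\Big)
$$
is a supermartingale. With probability at least $1-\delta/2$, its final value is at most $2/\delta$. On both events, $\theta\in C_T\subset C_t$ for all $t\le T$. The diameter bound follows from the triangle inequality and Assumption 1. ∎

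### 2.2 Steering

Call a model *steerable* if $\Theta$ is the union of two parts, each equipped with:

- an anchor $\theta^\circ\in\Theta$ and a function $w$ from the part to $[0,4]$;
- covariates $x[a]\in\mathcal X$, for $x\in\mathcal X$ and $a\in[-1,1]$, continuous in $a$;
- a constant $\lambda\ge1/3$ and a function $\psi(x,a,w)$ that is 1-Lipschitz in $w$.

For $\theta$ in the part, the gap $\Delta_\theta(x,a)=f_\theta(x[a])-f_{\theta^\circ}(x[a])$ must satisfy
$$
\Delta_\theta(x,a)=\lambda\big(f_\theta(x)-\psi(x,a,w(\theta))\big),\qquad\Delta_\theta(x,-1)\ge0\ge\Delta_\theta(x,1).\tag{2}
$$

*Linear models are steerable.* Let $\Gamma=\max\langle\theta-\theta',x\rangle\le2$ be attained at $(\theta^+,\theta^-,z)$. Every $\theta$ satisfies $\langle\theta-\theta^-,z\rangle\ge\Gamma/2$ or $\langle\theta-\theta^+,-z\rangle\ge\Gamma/2$. On the first part take $\theta^\circ=\theta^-$, $\lambda=1/3$ and
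$$
x[a]=\frac{x-2az}{3},\qquad w(\theta)=2\langle\theta-\theta^\circ,z\rangle\in[\Gamma,2\Gamma],\qquad\psi=f_{\theta^\circ}(x)+aw .
$$
On the second part use $\theta^+$ and $-z$.

*Partially linear models are steerable.* Let $f_{(\vartheta,b)}(v,s)=f^0_\vartheta(v)+bs$, where $f^0$ is any model with $|f^0|\le1/4$, and $b\in[-\frac12,\frac12]$, $s\in[-1,1]$. On the part $b\ge0$, take any anchor $(\vartheta^\circ,-1/2)$, $\lambda=1$ and
$$
(v,s)[a]=(v,-a),\qquad w=2b+1,\qquad\psi=f^0_{\vartheta^\circ}(v)+\tfrac12\big(aw+(w-1)s\big).
$$
The part $b\le0$ is symmetric. The regret of this model is at least that of $f^0$, as the choice $s=0$ shows.

The next result contains Theorem 1(a).

**Theorem 4 (Steering).** *Every steerable model with binary outcomes satisfies $R_T\le\frac12\log T+O(D_T(1/4)+1)$.*

*Proof.* Let $\pi$ be a finitely supported distribution on $\Theta\times\mathcal X^T$. We first find a blind forecaster that is accurate with non-negligible probability under $\pi$.

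*Step 1: conditioning.* Some part of $\Theta$ and some interval of length $T^{-1/2}$ for $w(\theta)$ together have $\pi$-probability at least $1/(10\sqrt T)$. Let $\pi'$ be the conditional law, and let $\bar w$ be a point of the interval.

*Step 2: the experiment.* The function $\varphi(u)=q_u(1)$ is continuous and injective by Assumption 1, hence monotone. Define an experiment $P$ by drawing $(\theta,x_{1:T})\sim\pi'$ and proceeding recursively. Given $\mathcal H_t=(x_{1:t},y_{1:t-1})$, choose $a_t=a_t(\mathcal H_t)$ such that
$$
\mathbb E_P\big[\varphi(f_\theta(x_t[a_t]))\mid\mathcal H_t\big]=\varphi\big(f_{\theta^\circ}(x_t[a_t])\big).\tag{3}
$$
A solution exists by (2) and the intermediate value theorem. Draw $y_t\sim p_\theta(\cdot|x_t[a_t])$ and give $(x_t[a_t],y_t)$ to the procedure.

Conditionally on $(\theta,x_{1:T})$, these data come from $\theta$ under a valid design. By (3), their unconditional law is also that of data from $\theta^\circ$. The corresponding design privately draws $x_t$ from $P(\cdot|x_{1:t-1},y_{1:t-1})$ and uses the covariate $x_t[a_t]$. Applying accuracy twice, with $\Delta_t=\Delta_\theta(x_t,a_t)$, we obtain
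$$
P(E)\ge\tfrac12,\qquad E=\Big\{\sum_t\Delta_t^2\le D\Big\}.
$$

*Step 3: change of measure.* Let $Q$ be the same experiment, with the same functions $a_t$, except that outcomes are drawn from $\theta^\circ$. Let $\ell=dP/dQ$. Successive conditioning and Assumption 1 give $\mathbb E_Q[\ell^2e^{-\kappa\sum_t\Delta_t^2}]\le1$. By Cauchy–Schwarz, every event $E'\subset E$ satisfies
$$
Q(E')\ge e^{-\kappa D}P(E')^2 .\tag{4}
$$
Under $Q$, the outcomes can be simulated from the covariates alone. Thus $g_t=\psi(x_t,a_t,\bar w)$ is a blind forecaster, where we set $a_t=0$ off the support. By (2), $\|g-f_\theta\|\le3\sqrt D+1$ on $E$. Fixing the best seed gives a deterministic blind forecaster with
$$
\pi\big[\|g-f_\theta\|\le3\sqrt D+1\big]\ge p:=\frac{e^{-\kappa D}}{40\sqrt T}.
$$

*Step 4: minimax.* Fix finite $\Theta_0$ and $\mathcal X_0$. Each deterministic blind forecaster achieves this accuracy on some subset of $\Theta_0\times\mathcal X_0^T$, and there are finitely many subsets. By von Neumann's minimax theorem, a mixture of forecasters succeeds with probability at least $p$ at every point. Lemma 2(i) completes the proof. ∎

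### 2.3 Slow Steering for General Likelihoods

For non-binary outcomes, the posterior variance of the signal can distinguish the experiment from the anchor. In a linear model, we keep this variance small by shrinking the covariate.

*Proof of Theorem 1(b).* Put $\bar v=1/(8\sqrt{\kappa T})$. If $D+4>\bar vT/16$, the claim holds, so assume otherwise. Let $T'=\lfloor T/2\rfloor$. Restarting a mixing rule shows that $R_T\le3R_{T'}$. We repeat the preceding proof for $\pi$ on $\Theta\times\mathcal X^{T'}$, with a modified Step 2.

The design keeps a pointer $i$ into the list $x_{1:T'}$, initially $i=1$. Let $\Delta_t$ be the value of $f_\theta-f_{\theta^\circ}$ at the covariate used in round $t$. Round $t$ is *live* if $i\le T'$ and $\sum_{s<t}\Delta_s^2\le D$. All other rounds use the covariate $0$. Let $\mathcal H_t$ consist of the list entries up to the pointer, the past outcomes, and the record of which rounds up to $t$ are live.

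In a live round, use (2) to choose $a_t$ with $\mathbb E_P[\Delta_\theta(x_i,a_t)|\mathcal H_t]=0$. Use the covariate $s_tx_i[a_t]$, where $s_t\in(0,1]$ is maximal subject to $\mathbb E_P[\Delta_t^2|\mathcal H_t]\le\bar v$. If $s_t=1$, record $g_i=\psi(x_i,a_t,\bar w)$ and advance the pointer.

Conditionally on $(\theta,x_{1:T'})$, this is a valid design for $\theta$. Compare it with an experiment in which the outcomes come from $\theta^\circ$, while the design draws the list entries and liveness indicators from their conditional laws under $P$. By the chain rule and the third part of Assumption 1, the KL divergence between the laws of the two histories is at most $\kappa T\bar v^2$. Their total variation distance is therefore at most $1/8$. Applying accuracy twice gives
$$
P\Big[\sum_t\Delta_t^2\le D\Big]\ge\tfrac38.
$$

We always have $\sum_t\Delta_t^2\le D+4$. In a live round with $s_t<1$, the conditional mean of $\Delta_t^2$ equals $\bar v$. The expected number of such rounds is thus at most $(D+4)/\bar v\le T/16$, and their number exceeds $T/2$ with probability at most $1/8$. Hence the event $E$ that $\sum_t\Delta_t^2\le D$ and the list is completed has $P(E)\ge1/4$.

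Let $Q$ use the same design as $P$, with outcomes drawn from $\theta^\circ$. As in (4), $Q(E)\ge e^{-\kappa D}/16$. On $E$, the condition $\sum_{s<t}\Delta_s^2\le D$ never fails. The recorded forecasts then coincide with those of the blind forecaster that simulates $Q$ while assuming this condition, and that outputs $0$ wherever the simulation is undefined or has used all $T$ rounds. The rest of Steps 3 and 4 gives $R_{T'}\lesssim D+\log T$. ∎

### 2.4 Coupling Two Posteriors

For larger regret, we replace the anchor by a second posterior. We begin by extracting a prior from the regret.

An *$\varepsilon$-tree* is a finite rooted tree with covariates at its internal nodes and parameters at its leaves. We require $|f_\theta(x)-f_{\theta'}(x)|\ge\varepsilon$ whenever the paths to $\theta$ and $\theta'$ split at a node labelled $x$. Let $M_t(V)\le(1+2/\varepsilon)^t$ be the largest number of leaves of an $\varepsilon$-tree of depth at most $t$ with leaves in $V$, and let $M_t(\emptyset)=0$. Put $M=M_T(\Theta)$ and $L=\lceil\log_2\log_2T\rceil+2$.

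**Lemma 5 (Regret and Trees).** *For every model and every $\varepsilon>0$,*
$$
R_T\le8\kappa(TL^2\varepsilon^2+1)+3\log M+1 .
$$

*Proof.* We construct a blind forecaster that maintains a nonempty set $V$, initially $\Theta$. In round $t$, for $S\subset\mathbb R$, let
$$
V_S=\{\theta\in V:f_\theta(x_t)\in S\},\qquad\rho(S)=\frac{M_{T-t}(V_S)}{M_{T-t+1}(V)} .
$$
Joining trees at a new root shows that $\sum_j\rho(S_j)\le1$ whenever the sets $S_j$ are at mutual distance at least $\varepsilon$.

We claim that $\mathbb R$ has a partition into intervals $I$ of length at most $2L\varepsilon$ with $\sum_I\rho(I)^3\le1+1/T$. Start with the cells $[j\varepsilon,(j+1)\varepsilon)$. Treating even and odd cells separately shows that their weights sum to at most 2. If every weight is at most $1/2$, this partition works.

Otherwise, let $I_0$ be a cell of weight above $1/2$. Let $I_k$ be $I_0$ together with $k$ cells on each side, and put $\eta_k=1-\rho(I_k)<1/2$. The even cells outside $I_{k+1}$ have total weight at most $\eta_k$, and so do the odd ones. The partition into $I_{k+1}$ and the remaining cells thus satisfies
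$$
\sum_I\rho(I)^3\le1-\eta_{k+1}+2\eta_k^3\le1-\eta_{k+1}+\eta_k^2 .
$$
If $\eta_{k+1}\ge\eta_k^2$ for some $k<L-2$, use that $k$. If not, repeated squaring gives $\eta_{L-2}\le1/T$, and we use $k=L-2$. This proves the claim.

The forecaster draws $I$ with probability proportional to $\rho(I)^3$, outputs its midpoint, and replaces $V$ by $V_I$. For any $\theta$ and $x_{1:T}$, the weights telescope. The probability that every chosen interval contains $f_\theta(x_t)$ is at least $(1+1/T)^{-T}M^{-3}$. Apply Lemma 2(i) with $r=L\varepsilon\sqrt T$. ∎

Convexity now provides a covariate at which two posteriors take the same two values. The covariate has a short description, so revealing it uses up little of their entropy.

**Lemma 6 (Common Covariate).** *In a linear model, fix an $\varepsilon$-tree of depth at most $T$, with $T^{-1/2}\le\varepsilon\le1$. Let $\gamma=\varepsilon/8$ and $N=\lceil10^6\kappa T^3\rceil$. Let $\alpha,\alpha'$ be distributions on the leaves whose atoms are at most $1/N$. Draw $\theta_0,\theta_1\sim\alpha$ and $\theta_0',\theta_1'\sim\alpha'$ independently.*

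*There is a function $\bar x\in\mathcal X\cup\{\bot\}$ of these four leaves such that $\mathbb P[\bar x=\bot]\le1/(16T)$ and every other value has probability at least $N^{-21}$. Whenever $\bar x\ne\bot$,*
$$
|\langle\theta_i,\bar x\rangle-i\gamma|\le5/N,\qquad|\langle\theta_i',\bar x\rangle-i\gamma|\le5/N,\qquad i=0,1 .
$$

*Proof.* Call a node *heavy* if the leaves below it have mass above $1/N$ under $\alpha$ or $\alpha'$. No leaf is heavy. The covariates at heavy nodes form a set $\mathcal X_*$ of size at most $2NT$. Measure distances in the seminorm $\max_{x\in\mathcal X_*}|\langle\cdot,x\rangle|$, in which every leaf has size at most one.

If a set of leaves has pairwise distances below $\varepsilon$, its lowest common ancestor is not heavy. Hence every open ball of radius $\varepsilon/2$ has mass at most $1/N$ under both distributions.

Let $W$ be a subspace of dimension at most three. Its ball of radius 2 has an $\varepsilon/4$-net of size at most $(17/\varepsilon)^3$. The leaves at distance below $\varepsilon/4$ from $W$ therefore have mass at most $(17/\varepsilon)^3/N$. Consequently, except with probability $2(17/\varepsilon)^3/N$, each of $\theta_1$ and $\theta_1'$ is at distance at least $\varepsilon/4$ from the span of the other three leaves. On the exceptional event, put $\bar x=\bot$.

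Otherwise, Hahn–Banach gives a point of $\operatorname{conv}(\pm\mathcal X_*)$ at which $\theta_1$ has value $\varepsilon/4$ and the other three leaves vanish. The same holds for $\theta_1'$. At the average of these two points, $(\theta_0,\theta_1,\theta_0',\theta_1')$ have values $(0,\gamma,0,\gamma)$. By Carathéodory's theorem in $\mathbb R^4$, a convex combination of five points of $\pm\mathcal X_*$ has the same values.

Round the five weights down to multiples of $1/N$, and call the result $\bar x$. It lies in $\mathcal X$, satisfies the stated inequalities, and takes at most $(4NT(N+1))^5\le N^{20}$ values. Finally, replace all values of probability below $N^{-21}$ by $\bot$. The total probability of $\bot$ is at most $(2\cdot17^3T^{3/2}+1)/N\le1/(16T)$. ∎

*Proof of Theorem 1(c).* Let $A$ be a sufficiently large constant, and set
$$
\varepsilon^2=\frac{R_T}{16\kappa TL^2},\qquad J=\Big\lfloor\frac{R_T}{A\log T}\Big\rfloor .
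$$
It suffices to show $J\lesssim D+1$, so assume $J\ge1$ and let $n=\lceil\varepsilon^{-2}\rceil$. Since $L^2\lesssim\log T$, for large $A$ we have $T^{-1/2}\le\varepsilon\le1$ and $Jn\le T$. Lemma 5 gives $\log M\ge R_T/8\ge22J\log N$. Fix an $\varepsilon$-tree of depth at most $T$ with $M$ leaves, and let $\alpha_1=\alpha_1'$ be uniform on them.

*A symmetric transcript.* Let $Q_i=q_{i\gamma}^{\otimes n}$ for $i=0,1$. In stage $j=1,\dots,J$, draw $\bar x_j$ from the law that Lemma 6 assigns to $(\alpha_j,\alpha_j')$. Stop if $\bar x_j=\bot$. Otherwise, independently draw two bits $\sigma_j,\tau_j$ and a block $Y_j$ of $n$ outcomes, with joint density
$$
\frac{Q_\sigma(Y)\,Q_\tau(Y)}{2\,(Q_0(Y)+Q_1(Y))}.\tag{5}
$$
The procedure receives $Y_j$, with covariate $\bar x_j$ in all $n$ rounds. In the notation of Lemma 6, let $\alpha_{j+1}$ and $\alpha_{j+1}'$ be the laws of $\theta_{\sigma_j}$ and $\theta'_{\tau_j}$ given $\bar x=\bar x_j$. Atoms grow by a factor of at most $N^{21}$ per stage, so the lemma applies in every stage. Unused rounds have covariate $0$ and outcomes from $q_0$.

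Let $\bar P$ be the law of the transcript $(\bar x_j,\sigma_j,\tau_j,Y_j)_j$ together with the unused rounds. Define $u,u'\in\mathbb R^T$ to equal $\sigma_j\gamma$ and $\tau_j\gamma$, respectively, during stage $j$, and $0$ in unused rounds.

*Two explanations of the transcript.* We can also generate $\bar P$ as follows. Draw $\theta\sim\alpha_1$ once. In stage $j$:

1. Draw $(\bar x_j,\sigma_j)$ from the conditional law of $(\bar x,\sigma)$ given $\theta_\sigma=\theta$, where $\sigma$ is a fair bit independent of the four leaves.
2. Draw $Y_j\sim Q_{\sigma_j}$.
3. Draw $\tau_j$ with probabilities proportional to $Q_\tau(Y_j)$.

By induction, $\theta$ has law $\alpha_j$ given the transcript of the earlier stages. So $\bar x_j$ has the required law, $\sigma_j$ is an independent fair bit, and (5) holds.

Now replace item 2 by genuine outcomes from $p_\theta(\cdot|\bar x_j)$. Given $\theta$, this is a valid design. The replacement changes the law by at most $25\kappa T/N^2$ in KL divergence, and hence by less than $1/32$ in total variation. Moreover, $\|f_\theta-u\|\le5\sqrt T/N\le1$. Thus, with $\bar P$-probability at least $3/4-1/32$, the set $C_T$ has squared diameter at most $D$ and contains a parameter within distance 1 of $u$.

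Since (5) is symmetric in $\sigma$ and $\tau$, the same argument applies to $u'$. Therefore
$$
\bar P\big[\|u-u'\|\le\sqrt D+2\big]\ge7/16 .\tag{6}
$$

*The explanations disagree.* We have $1/64\le n\gamma^2\le1/32$. By Cauchy–Schwarz,
$$
\mathbb P[\sigma\ne\tau]=\int\frac{Q_0Q_1}{Q_0+Q_1}\ge\frac12\Big(\int\sqrt{Q_0Q_1}\Big)^2\ge\frac12e^{-\kappa/32}=:c_0 .
$$
The pairs $(\sigma_j,\tau_j)$ can be drawn independently in advance. If $J\ge32/c_0$, Chebyshev's inequality shows that at least $c_0J/2$ of them disagree, except with probability $1/8$. The probability of stopping early is at most $1/16$. Hence $\|u-u'\|^2\ge c_0J/128$ with probability at least $13/16$. This event meets the event in (6), so $J\lesssim D+1$. ∎

## 3 Applications and Limits

Theorem 1 reduces lower bounds for all confidence procedures to regret calculations. Throughout this section, $\delta=1/4$. We use two elementary bounds.

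**Lemma 7 (Regret Lower Bounds).**

*(i) If $m$ parameters satisfy $\|f_\theta-f_{\theta'}\|^2\ge s$ pairwise on some fixed covariate sequence, then $R_T+1\gtrsim\min\{\log m,s\}$.*

*(ii) If there is a complete binary $\varepsilon$-tree of depth $h$ with $h\lceil\varepsilon^{-2}\rceil\le T$, then $R_T+1\gtrsim h$.*

*Proof.* We bound the average of $e^{-\|g-f_\theta\|^2}$ for each seed and apply Lemma 2(ii).

In (i), at most one parameter is at distance below $\sqrt s/2$ from $g$. The average is at most $1/m+e^{-s/4}$.

In (ii), draw a uniform leaf and repeat each covariate on its path $\lceil\varepsilon^{-2}\rceil$ times. The forecasts at a node do not depend on the next branch. By the triangle inequality, all leaves on one of the two sides incur squared error at least $1/4$ there. The average is at most $((1+e^{-1/4})/2)^h$. ∎

**Compressed Sensing and Logistic Regression.** Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|_0\le k,\ \|\theta\|_2\le1\}$ and $\mathcal X=k^{-1/2}[-1,1]^d$. Suppose that $k$ exceeds a sufficiently large constant and $T\ge(k\log(ed))^4$. Then, for every regular likelihood,
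$$
D_T\asymp R_T\asymp k\log(ed/k)+k\log T .
$$
For the upper bound on $R_T$, apply Lemma 2(i) to a uniformly chosen element of a $T^{-1/2}$-net on each support.

For the lower bound, the Gilbert–Varshamov and volume packings give $m$ parameters with $\log m\asymp k\log(edT/k)\lesssim\sqrt T$ and Euclidean separation $\gtrsim T^{-1/8}$. Draw the covariates uniformly from the vertices of $\mathcal X$. By the Paley–Zygmund and Chernoff inequalities and a union bound, some draw gives $s\gtrsim T^{3/4}/k\ge\sqrt T$. Apply Lemma 7(i) and Theorem 1(b).

With a fixed design and Gaussian noise, $k\log(ed/k)$ suffices (Raskutti et al., 2011). The additional $k\log T$ in the sparse confidence sets of Abbasi-Yadkori et al. (2012) and Kirschner et al. (2025) is therefore a cost of adaptivity for every procedure. Taking $k=d$ gives the same conclusion for the $d\log T$ term in logistic regression.

**Monotone Signals.** Let $\Theta=\{0\le\theta_1\le\dots\le\theta_d\le1\}$, and let $\mathcal X$ be the $\ell_1$ unit ball. For large $T$ and $T\le d\le2^T$,
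$$
R_T\asymp T^{1/3}(\log d)^{2/3}.
$$
To see this, put $k=\lfloor(T/\log_2d)^{1/3}\rfloor$. Rounding to multiples of $1/k$ gives at most $(d+1)^k$ signals, so Lemma 2(i) yields $R_T\lesssim T/k^2+k\log d$. Conversely, split the coordinates into $k$ blocks, each containing one jump of height $1/k$. Binary search for the jumps gives a complete binary $(1/k)$-tree of depth $k\lfloor\log_2(d/k)\rfloor$, and Lemma 7(ii) applies.

Thus $D_T$ has this order for binary outcomes, and has it up to a factor $\log T$ in general. For fixed designs with Gaussian noise, least squares has squared error $O(T^{1/3})$ for every $d$, by the entropy bound for monotone functions (van de Geer, 2000). Under adaptive designs with $d=2^T$, every procedure has $D\gtrsim T/\log T$.

**Sub-Gaussian Noise.** Outcomes in $\{-2,2\}$ with mean $u$ form a regular binary family. Theorem 4 therefore applies to every procedure that is accurate under all conditionally sub-Gaussian noise with variance proxy 4. By the two parts of Lemma 2, changing the regular family changes $R_T+1$ by at most a constant factor.

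**The Additive Logarithm Is Necessary.** For $\Theta=\mathcal X=[-1,1]$ with Gaussian noise, $R_T\asymp\log T$. Iterated-logarithm confidence sequences give $D_T\lesssim\log\log T$ (Howard et al., 2021).

**Convexity Cannot Be Dropped.** Let $\Theta$ be the leaves and $\mathcal X$ the non-root nodes of a complete binary tree of depth $h=\lfloor T^{1/3}\rfloor$. Let $f_\theta(x)$ be the depth of the lowest common ancestor of $\theta$ and $x$, divided by $h$. This is an inner product of scaled path indicators, but the covariate set is finite.

**Proposition 8 (Separation).** *With standard Gaussian noise, this model has $R_T+1\gtrsim T^{1/3}$ and $D_T\lesssim\log^2T$.*

*Proof.* Labelling each internal node by its left child gives a $(1/h)$-tree. Lemma 7(ii) proves the first claim.

For a non-root node $v$, let $n_v$ count the covariates so far in its subtree. Let $S_v(\theta)$ be the sum of the residuals $y_s-f_\theta(x_s)$ over those rounds. Put $b=\log(8T^2h)$, and retain $\theta$ if $|S_v(\theta)|\le\sqrt{2n_vb}$ for all $v$.

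A node with $n_v\ge1$ is determined by its depth and the first round that visits its subtree. For each fixed depth and starting round, the visits are selected predictably, so their noises are independent standard Gaussians. A union bound over the round, the depth and the number of visits gives coverage $3/4$.

Now take two retained leaves $\theta,\theta'$. Let $n_r$ be the count of the node $r$ levels below their split on the path to $\theta$. In that subtree, $f_\theta-f_{\theta'}\ge r/h$. Hence $n_rr/h\le2\sqrt{2n_rb}$, so $n_r\le8bh^2/r^2$. The covariates on this side of the split contribute
$$
\sum_{r}n_r\frac{2r-1}{h^2}\le16b(1+\log h)
$$
to $\|f_\theta-f_{\theta'}\|^2$. The other side is symmetric, and all remaining covariates contribute zero. ∎

## 4 Conclusion

For linear models with a convex, symmetric design set, online regret determines the minimax size of a confidence sequence. No structure in the parameter set allows another procedure to improve on sequential mixing by more than the factors in Theorem 1. The result concerns worst-case in-sample diameter, and leaves room for gains on benign designs.

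We do not know whether the factor $\log T$ in part (c) is needed when the regret exceeds $\sqrt T$. For unrestricted covariate sets, Proposition 8 shows that a characterization would require a smaller complexity measure than regret.

## Appendix A. Known Designs

The proofs above pair different parameters with different designs, as the definition of accuracy permits. For binary outcomes, knowing the design helps by at most logarithmic factors.

**Theorem 9 (Known Design).** *Every steerable model with binary outcomes has a deterministic design, depending only on past outcomes, with the following property. Any procedure that is $(1/4,D)$-accurate for this design alone satisfies $R_T\lesssim(D+\log T)\log^2T$.*

*Proof.* Let $h=\lfloor R_T/(A\log^2T)\rfloor$ for a large constant $A$, and assume $h\ge1$. Choose $\varepsilon$ as in the proof of Theorem 1(c), so that $T^{-1/2}\le\varepsilon\le1$ and $\log M\ge R_T/8$.

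Take an $\varepsilon$-tree of depth at most $T$ with $M$ leaves. Define the *rank* of a node as the largest depth of a complete binary tree obtainable from its subtree by deleting branches and contracting paths. At most one child has the same rank as its parent. Following such children, we pass at most $T(1+2/\varepsilon)$ children of smaller rank. By induction, $M\le(3T^{3/2})^r$, where $r$ is the rank of the root. So a complete binary $\varepsilon$-tree of depth $h$ exists.

Retain only those of its leaves that lie in one part of $\Theta$ and have $w(\theta)$ in one interval of length $\varepsilon/2$. For a suitable choice, at least $2^h\varepsilon/18$ leaves remain. Draw $\theta$ uniformly from them.

The design walks down the tree and spends $n=\lfloor T/h\rfloor$ rounds at each node. At a node labelled $x$, it uses $x[a_t]$, where $a_t$ solves (3) given the past outcomes. It then moves toward a retained leaf $\hat\theta$ below the node that minimizes
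$$
\Big|\sum_t\big(y_t-\varphi(f_{\hat\theta}(x[a_t]))\big)\Big|,
$$
where the sum is over those $n$ rounds. Leftover rounds are steered at the last internal node.

Suppose that $\theta$ is below the current node and $\theta'$ is a retained leaf on the other side. By (2), $f_{\theta'}(x[a])-f_\theta(x[a])$ has the same sign for all $a$ and absolute value at least $\varepsilon/6$. Assumption 1 and $H^2\le\chi^2$ give $|\varphi(u)-\varphi(v)|\gtrsim|u-v|$. Since $n\varepsilon^2\gtrsim A\log T$, Azuma's inequality and a union bound show that the walk ends at $\theta$ with probability at least $7/8$.

By (3), the data have the same law as under $\theta^\circ$ with this same design. Hence the event that $\sum_t\Delta_t^2\le D$ and the walk ends at $\theta$ has probability at least $3/8$. Under the measure $Q$ of Step 3, the walk is independent of $\theta$. Inequality (4) gives
$$
\tfrac9{64}e^{-\kappa D}\le18\cdot2^{-h}/\varepsilon ,
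$$
so $h\lesssim D+\log T$. ∎
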